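# Averaged stochastic gradient descent under unknown local missing-not-at-random mechanisms, with a sharp threshold on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased stochastic gradients handle missing covariates without a model for their distribution, provided the entries are missing completely at random. We study well-specified linear regression with $d$ bounded covariates of arbitrary distribution, when the probability of observing a covariate is an *unknown* function of its own value and of its neighbours in a known graph of degree at most $\Delta$. This function may be arbitrary for covariates on a fixed finite alphabet, and must be smooth otherwise. The gradient of the risk is then not identifiable in general.

Suppose that the entries are masked independently given the data, with observation probabilities in a known interval $[p_-,p_+]$, and let $\Gamma=p_+/p_-$. We give a one-pass averaged stochastic gradient algorithm that reaches excess risk $\varepsilon$ with sample size and time polynomial in $d$ and $1/\varepsilon$. It does so on every graph if $\Gamma<\frac{\Delta-1}{\Delta-2}$, and on every forest if $\Gamma<\frac{\Delta}{\Delta-2}$.

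The second constant, which is the uniqueness threshold of the Ising model, is sharp. If $\Delta\ge3$, $p_+\le 2/3$ and $\Gamma>\frac{\Delta}{\Delta-2}$, then on some forests a constant accuracy requires $\exp(d^{\Omega(1)})$ observations, even with binary covariates, no noise and a known mechanism.

## 1 Introduction

Stochastic gradient descent (SGD) needs only an unbiased estimate of the gradient. When covariates are missing completely at random (MCAR), such an estimate is obtained by filling the gaps with zeros and rescaling. Sportisse, Boyer, Dieuleveut and Josse [1] combine this correction with averaging. Their method requires no model for the covariates, and it avoids waiting for complete rows, whose frequency decays exponentially with the dimension. They leave open the case of data missing not at random (MNAR).

That case is common in practice, since whether a measurement is recorded often depends on its value and on a few related measurements. These may be missing too, and the dependence is rarely known. We ask whether the two advantages above can be kept in this situation.

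**Context.** We observe independent, partially masked copies of a pair $(X,y)$ with
$$y=X^\top\beta^\star+\epsilon,\qquad \mathbb E[\epsilon\mid X]=0. \tag{1}$$
The mask may depend on $X$, but not on $y$ given $X$. Complete rows then identify $\beta^\star$. The question is whether *polynomially* many rows suffice.

**Related works.** Debiasing under MCAR appears in [2, 3, 1]. Recent work treats semi-supervised linear regression [4], logistic regression with arbitrary bounded covariates [5], and bias reduction by extrapolation in the missing rate [6].

Graphical MNAR models have mostly been studied for identification of the full data law [7, 8]. Semiparametric estimators exist when no variable affects its own missingness [9]. They also exist when each variable affects only its own missingness, under a completeness condition [10]. These estimators reweight complete rows. For a single incomplete variable, a parameter can be estimated without estimating the mechanism [11], or without identifying it [12]; see [13] for a general theory. Our estimating equations follow this idea and the double robustness of augmented inverse weighting [14].

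Finite-sample results for high-dimensional MNAR data include [15, 16], where a fraction $\varepsilon_0$ of the rows is masked arbitrarily. The closest is that of Caramanis, Kalavasis and Kouridakis [16]. For linear regression with partially masked rows, they obtain parameter error $O(\sqrt{\varepsilon_0})$ in polynomial time, and show that an error below a small multiple of $\varepsilon_0$ needs exponentially many rows. Some structure on the mechanism is thus necessary. The structure used here is locality.

Our proofs borrow several tools:

- stochastic saddle-point methods [17] with adaptive steps [18];
- Barvinok's interpolation [19], in the spirit of the complex-analytic treatment of erasures in [20, 21];
- invariant complex regions for tree recursions, as used for the Ising model [22];
- compositions modelled on those of dual polynomials [23].

Hiding information from incomplete rows also underlies the lower bounds of [24, 5].

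**Contributions.** Under the assumptions of Section 2:

- We construct an averaged SGD for unknown local mechanisms. It needs no identification condition on the mechanism, no model for the covariates and no condition number.
- It has polynomial sample size and time on any known graph of degree at most $\Delta$ when $\Gamma<\frac{\Delta-1}{\Delta-2}$. The same holds for locally dependent masks with conditional missing probabilities at most $q<\frac1{\Delta-1}$ (Theorem 5).
- On forests, with $\Delta\ge3$ and $p_+\le2/3$, we locate the boundary of polynomial learnability exactly, at $\Gamma=\frac{\Delta}{\Delta-2}$ (Theorems 5 and 7).
- For finite alphabets and a nondegenerate design, the graph may be unknown, at the price of replacing $\Delta$ by $2\Delta$ and of an exponential search (Corollary 6).

## 2 Problem setting

We assume (1), with $|X_j|\le1$, $|\beta_j^\star|\le B$ and $\mathbb E[\epsilon^2]\le\sigma^2$. Let $R(\beta)=\frac12\mathbb E[(y-X^\top\beta)^2]$ and $H=\mathbb E[XX^\top]$. The matrix $H$ may be singular.

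The mask $D\in\{0,1\}^d$ is independent of $y$ given $X$, so that $\mathbb E[\epsilon\mid X,D]=0$. We receive $n$ i.i.d. copies of $(D,\,D\odot X,\,y)$.

Let $G$ be a graph on $[d]$ with maximum degree at most $\Delta$, where $\Delta\ge2$. For $T\subseteq[d]$, let $\partial T$ be the set of vertices outside $T$ with a neighbour in $T$, and let $\bar T=T\cup\partial T$. For $T=\{j\}$ we write $\partial j$ and $\bar j$.

Regularity is expressed through feature maps $\phi_j(x_{\bar j})$, with values in the unit ball of a Hilbert space, and the classes
$$\mathcal C_j=\{\langle a,\phi_j(\cdot)\rangle:\ \|a\|\le A\}.$$
On an alphabet of size $s$, one-hot features give every function bounded by $As^{-(\Delta+1)/2}$. For continuous covariates, a Sobolev kernel of order larger than $(\Delta+1)/2$ gives a ball of smooth functions. This covers logistic and probit mechanisms with bounded coefficients.

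We consider two models.

**(I) Independent masks.** Given $X$, the $D_j$ are independent, and
$$\mathbb P(D_j=1\mid X)=p_j(X_{\bar j})\in[p_-,p_+],\qquad 1/p_j\in\mathcal C_j,$$
where $0<p_-\le p_+\le1$. We put $\Gamma=p_+/p_-$. After replacing $\phi_j$ by $(1,\phi_j)/\sqrt2$ and $A$ by $\sqrt2(A+1)$, we may and do assume that $1/(cp_j)-1\in\mathcal C_j$ for all $c\ge1$.

**(D) Dependent masks.** For every $j$ and every pattern $\delta$ with $\delta_j=1$, let $\delta^{j\to0}$ be the same pattern with entry $j$ erased. Then
$$\mathbb P(D=\delta^{j\to0}\mid X)=o_j(X_{\bar j},\delta_{\partial j})\,\mathbb P(D=\delta\mid X),$$
where $0\le o_j\le\frac q{1-q}$ and $o_j(\cdot,\delta_{\partial j})\in\mathcal C_j$. Thus the mask is a Markov random field given $X$, and each entry is missing with conditional probability at most $q$.

The learner knows $G$, the feature maps and the bounds $A$, $B$ and $p_\pm$ or $q$. It does not know $p_j$, $o_j$ or the law of $X$.

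No unbiased gradient exists in these models. Take $d=1$, $y=0$ and $X\in\{0,1\}$. The data determine only the products $\mathbb P(X=x)p_1(x)$, so $\nabla R(\beta)=\mathbb P(X=1)\beta$ is not identifiable.

## 3 Averaged SGD with an unknown mechanism

Fix $c\ge1$, with $c=1$ in model (D). Let $\mathcal T(S)$ be the family of nonempty connected sets disjoint from $S$. For $T\in\mathcal T(S)$, put
$$J(S)=\prod_{j\in S}(cD_j),\qquad I(T|S)=J(\partial T\setminus S)\prod_{j\in T}(1-cD_j),\qquad \phi_T=\bigotimes_{j\in T}\phi_j(X_{\bar j}).$$
For $c=1$, the variable $I(T|S)$ indicates that $T$ is a connected component of the missing entries outside $S$. The first lemma exchanges this event for the event that $\bar T$ is observed.

**Lemma 1.** *There are vectors $a_T$ with $\|a_T\|\le A^{|T|}$ such that $O_T=\langle a_T,\phi_T\rangle$ has the following property. For all $S$, all $T\in\mathcal T(S)$ and every integrable function $V$ of $(X,y,(D_j)_{j\notin T})$,*
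$$\mathbb E[J(S)\,I(T|S)\,V\mid X]=O_T\,\mathbb E[J(S\cup\bar T)\,V\mid X].$$

The proof is in Section S1.1. We set $\phi_\emptyset=a_\emptyset=O_\emptyset=1$.

The weights $O_T$ cannot be learned in general. We therefore let them appear twice, once as primal variables and once as dual variables, and the algorithm needs to recover neither copy.

A *cutoff of length $m$* is a function $\chi:\mathbb N\to[0,1]$ with $\chi(0)=1$ and $\chi(r)=0$ for $r>m$. We write $\chi(T)$ for $\chi(|T|)$. Fix three cutoffs $\chi_1,\chi_2,\chi_3$, of lengths $m_1,m_2,m_3$.

**Primal variables.** The vector $\theta$ consists of the blocks $\beta_j\in[-B,B]$, and of blocks $b_{jT}$ with $\|b_{jT}\|\le BA^{|T|}$, for connected $T\ni j$ with $|T|\le m_3$. Its true value $\theta^\star$ has $\beta=\beta^\star$ and $b_{jT}=\beta_j^\star a_T$. Define the residuals
$$\ell_S=y-\sum_{j\in S}\beta_jX_j-\sum_{j\notin S}cD_j\beta_jX_j,$$
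$$\rho_S=\ell_S-\sum_{T\in\mathcal T(S)}\chi_3(T)\,J(\bar T\setminus S)\sum_{j\in T}X_j\langle b_{jT},\phi_T\rangle,$$
and the estimating functions
$$M_S=J(S)\rho_S,\qquad N_S=J(S)\Big[\ell_S-\sum_{T\in\mathcal T(S)}\chi_2(T)\,I(T|S)\Big(\rho_{S\cup\bar T}+\sum_{j\in T}\beta_jX_j\Big)\Big]. \tag{2}$$

Both are computable from the incomplete row. For $N_S$, the term of index $T$ vanishes unless $S\cup\partial T$ is observed. It does not involve $X_T$: the linear terms in $X_T$ cancel, and every $T'\in\mathcal T(S\cup\bar T)$ satisfies $\bar T'\cap T=\emptyset$.

**Dual variables.** Let $i\in[d]$, and let $U$ be either empty or a connected set containing $i$ with $|U|\le m_1$. Put $S=S(i,U)=\bar U\cup\{i\}$. The vector $\lambda$ consists of blocks $\lambda_{iU}$ of norm at most $A^{|U|}$, and of blocks $\lambda_{iUT}$ of norm at most $A^{|U|+|T|}$, for $T\in\mathcal T(S)$ with $|T|\le m_2$. Define
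$$\mathcal L(\theta,\lambda)=\sum_{i,U}\chi_1(U)X_i\Big[\langle\lambda_{iU},\phi_U\rangle N_S+\sum_{T\in\mathcal T(S)}\chi_2(T)\langle\lambda_{iUT},\phi_U\otimes\phi_T\rangle M_{S\cup\bar T}\Big]. \tag{3}$$
This function is observable, affine in $\theta$ and linear in $\lambda$. Each block $\iota$ of $x=(\theta,\lambda)$ ranges over a centred ball, whose radius we denote by $r_\iota$.

> **Algorithm 1 (Averaged SGD for local MNAR data).** Start from $x_0=0$. For $t=1,\dots,n$:
>
> 1. Using row $t$, compute $g_t=(\nabla_\theta\mathcal L,-\nabla_\lambda\mathcal L)$ at $x_{t-1}$.
> 2. For each block $\iota$, let $V_{t,\iota}=\sum_{s\le t}\|g_{s,\iota}\|^2$. Let $x_{t,\iota}$ be the projection of $x_{t-1,\iota}-r_\iota g_{t,\iota}/\sqrt{V_{t,\iota}}$ on its ball, with $0/0=0$.
>
> Return the $\beta$-part $\bar\beta_n$ of $\frac1n\sum_{t=0}^{n-1}x_t$.

**Remark 1 (MCAR and heterogeneous rates).** If $p_j\equiv p$, $c=1/p$ and the cutoffs have length zero, then $(-X_iN_{\{i\}})_{i}$ is the debiased gradient of [1]. Known covariate-specific intervals $[p_j^+/\Gamma,\,p_j^+]$ reduce to model (I) by erasing additional entries independently.

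## 4 Theoretical results

### 4.1 Technical results

For a cutoff $\chi$ and $j\notin S$, let
$$e_{j,S}(\chi)=1-cD_j-\sum_{T\in\mathcal T(S),\,T\ni j}\chi(T)\,I(T|S).$$
The *error* $\tau(\chi)$ is the smallest number such that, almost surely,
$$\big|\mathbb E[J(S)\,e_{j,S}(\chi)\mid X]\big|\le c^{|S|}\tau(\chi)\qquad\text{for all }S\text{ and }j\notin S. \tag{4}$$
The *cost* of length $m$ is
$$W(m)=c+\max_j\sum_{\substack{T\in\mathcal T(\emptyset),\,T\ni j\\|T|\le m}}c^{|\bar T|}A^{|T|}+\max_{j,S,D}\sum_{\substack{T\in\mathcal T(S),\,T\ni j\\|T|\le m}}|I(T|S)|.$$
Write $\tau_l=\tau(\chi_l)$, $W_l=W(m_l)$ and $\Phi(\theta)=\sup_\lambda\mathbb E[\mathcal L(\theta,\lambda)]\ge0$.

The analysis rests on two facts. Lemma 2 shows that the convex function $\Phi$ dominates the unobservable gradient and nearly vanishes at the truth. Lemma 3 shows that short cutoffs are accurate.

**Lemma 2.** *For every feasible $\theta$,*
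$$\|\nabla R(\beta)\|_1\le\Phi(\theta)+d^2B(2\tau_1+W_1\tau_2).$$
*Moreover, $\Phi(\theta^\star)\le d^2BW_1(\tau_2+2dW_2\tau_3)$.*

**Lemma 3.** *Consider any of the following cases.*

- **(a)** *Model (I) on any graph, with $(\Delta-2)\Gamma<\Delta-1$ and $c=1/p_+$.*
- **(b)** *Model (I) on a forest, with $\Delta\ge3$, $(\Delta-2)\Gamma<\Delta$ and $c=2/(p_-+p_+)$.*
- **(c)** *Model (D) on any graph, with $(\Delta-1)q<1$ and $c=1$.*

*For every $m\ge1$ there is a cutoff of length $m$ with $\tau(\chi)\le Ke^{-\kappa m}$. The cutoffs and the constants $K,\kappa>0$ depend only on $\Delta$ and on $\Gamma$ or $q$.*

*Sketch of proof (Lemma 3).* In cases (a) and (c), the error is the tail of a subcritical percolation cluster. In case (b), the choice of $c$ gives a percolation with *signed* weights, whose cluster series need not converge absolutely. We show that its generating function is bounded near $[0,1]$, and we sum the series by analytic continuation.

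Full proofs of both lemmas are in Sections S1.2 and S1.3.

### 4.2 Convergence results

**Theorem 4 (Streaming bound).** *In model (I) or (D), for any cutoffs, set*
$$\mathcal E_n=45\,d^3(\sigma+B)\Big(\tau_1+W_1\tau_2+W_1W_2\tau_3+\frac{W_1W_2W_3}{\sqrt n}\Big).$$
*Algorithm 1 satisfies $\mathbb E[R(\bar\beta_n)-R(\beta^\star)]\le B\,\mathcal E_n$. If $H\succcurlyeq\mu\,\mathrm{Id}$ with $\mu>0$, this expectation is also at most $\mathcal E_n^2/(2\mu)$.*

**Theorem 5 (Polynomial regime).** *In each case of Lemma 3, there are $C,\alpha>0$, depending only on $\Delta$, $A$ and $p_\pm$ or $q$, and cutoffs of length $O(\log n)$, such that for all $n\ge2$,*
$$\mathbb E[R(\bar\beta_n)-R(\beta^\star)]\le\frac{C\,B(\sigma+B)\,d^3}{n^{\alpha}}.$$
*If $H\succcurlyeq\mu\,\mathrm{Id}$ with $\mu>0$, the bound $C(\sigma+B)^2d^6/(\mu n^{2\alpha})$ also holds. The number of arithmetic operations and kernel evaluations is polynomial in $n$ and $d$. In case (c) with $A\le1/(2e\Delta)$, one may take $\alpha=1/2$.*

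Both theorems are proved in Section S2.

**Additional comments.**

- For $\Delta=2$ there is no restriction on $\Gamma$, nor on $q<1$. This covers repeated measurements whose missingness depends on the previous, current and next values.
- Cases (a) and (b) allow any fixed missing rate, however high. They restrict only how much the observation probability varies with the data.
- The last statement of Theorem 5 gives the rate $1/n$ for nondegenerate designs, although the mechanism need not be identifiable.

### 4.3 What about an unknown graph?

**Corollary 6.** *Suppose that the covariates lie in a fixed finite alphabet, that $H\succcurlyeq\mu\,\mathrm{Id}$ with $\mu>0$, and that $G$ is unknown, of degree at most $\Delta$. Suppose that (a) or (c) holds with $2\Delta$ in place of $\Delta$. Then some estimator satisfies $\|\hat\beta-\beta^\star\|_\infty\le\varepsilon$ with probability at least $3/4$, from a number of rows polynomial in $d$, $\sigma$, $B$, $1/\mu$ and $1/\varepsilon$.*

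The estimator, given in Section S2.3, searches over graphs and is not computationally efficient.

### 4.4 On the impact of the mechanism

Beyond the bound in case (b), no method has polynomial sample size.

**Theorem 7 (Hard regime).** *Let $\Delta\ge3$ and suppose that*
$$\Gamma>\frac{\Delta}{\Delta-2}\qquad\text{and}\qquad(\Delta-1)\,p_+^{\Delta-1}<1.$$
*The second condition holds whenever $p_+\le2/3$. There are $a,c_0>0$, depending only on $\Delta$ and $p_\pm$, with the following property.*

*For every large enough $d$, there exist a forest of degree at most $\Delta$, a mechanism of type (I) on it, a law for $X\in\{\pm1\}^d$ and a vector $\beta^\circ$ with $\|\beta^\circ\|_1=1$, such that for $\epsilon=0$ and $n\le\exp(d^a)$, every estimator satisfies*
$$\max_{\beta^\star=\pm\beta^\circ}\mathbb E[R(\hat\beta)-R(\beta^\star)]\ge c_0.$$
*This holds even if the estimator knows the mechanism and the law of $X$.*

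The proof is in Section S3.

**A sharp threshold.** Take binary covariates, forests of degree three and $p_+=0.6$. If $p_->0.2$, polynomial time suffices for every unknown mechanism and every covariate law. If $p_-<0.2$, some known mechanism requires $\exp(d^a)$ rows.

**Link with the Ising model.** The construction is driven by the map
$$h(x)=\gamma\tanh\big((\Delta-1)\operatorname{artanh}x\big),\qquad\gamma=\frac{\Gamma-1}{\Gamma+1}. \tag{5}$$
This is the tree recursion of the Ising model in which an agreeing edge has relative weight $\Gamma$. It has a positive fixed point exactly when $\Gamma>\Delta/(\Delta-2)$.

## 5 Discussion

Under the conditions of Theorem 5, distribution-free regression with polynomially many incomplete rows extends from MCAR data to unknown local MNAR mechanisms. The linear specification, and the independence of the mask and the response given the covariates, are both used in Lemma 2.

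Several questions remain open. On graphs with cycles, our results do not decide the range $\frac{\Delta-1}{\Delta-2}\le\Gamma\le\frac\Delta{\Delta-2}$. On forests, they leave the critical point, and the values of $\Gamma$ above it when $(\Delta-1)p_+^{\Delta-1}\ge1$. Finally, we have not optimized the power of $d$ or the exponent $\alpha$, which can be very small. The results concern polynomial learnability, and we make no claim about practical performance.

## S1 Proofs of technical lemmas

Throughout the appendices, $k=\Delta-1$ and $\gamma=(\Gamma-1)/(\Gamma+1)$. For $\Delta\ge3$, we have $k\gamma<1$ if $\Gamma<\Delta/(\Delta-2)$, and $k\gamma>1$ if $\Gamma>\Delta/(\Delta-2)$.

### S1.1 Proof of Lemma 1

In model (I), let $O_T=\prod_{j\in T}(1/(cp_j)-1)$. Given $X$, $y$ and $(D_j)_{j\notin T}$, both $\prod_{j\in T}(1-cD_j)$ and $O_TJ(T)$ have mean $\prod_{j\in T}(1-cp_j)$. Multiplying by $J(S)J(\partial T\setminus S)V$ gives the identity.

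In model (D), take a pattern in which $S\cup\bar T$ is observed, and erase the entries of $T$ in increasing order. Erasing $j$ multiplies the conditional probability of the pattern by $o_j(X_{\bar j},\delta^{j,T})$. The configuration $\delta^{j,T}$ on $\partial j\subseteq\bar T$ depends only on $j$ and $T$. Let $O_T$ be the product of these factors. The erasure is a bijection onto the patterns with $J(S)I(T|S)=1$, and it leaves $V$ unchanged. Summing over patterns given $(X,y)$ yields the identity.

In both models, $O_T$ is a product of one element of $\mathcal C_j$ for each $j\in T$. We take for $a_T$ the tensor product of their coefficient vectors. ∎

### S1.2 Proof of Lemma 2

Let $Z=X^\top(\beta^\star-\beta)$. Then $|Z|\le2dB$, $\nabla R(\beta)=-\mathbb E[XZ]$, and
$$\ell_S=\epsilon+Z+\sum_{j\notin S}\beta_jX_j(1-cD_j). \tag{6}$$
By the definition of $W$, for each $i$,
$$\sum_Uc^{|S(i,U)|}A^{|U|}\le W_1,\qquad\sum_{T\in\mathcal T(\emptyset),\,|T|\le m_2}c^{|\bar T|}A^{|T|}\le dW_2. \tag{7}$$

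**An identity valid for every $\theta$.** Inserting (6) in (2) gives
$$N_S=J(S)\Big[\epsilon+Z+\sum_{j\notin S}\beta_jX_j\,e_{j,S}(\chi_2)\Big]-\sum_{T\in\mathcal T(S)}\chi_2(T)\,J(S)I(T|S)\,\rho_{S\cup\bar T}.$$
The residual $\rho_{S\cup\bar T}$ does not involve $(D_j)_{j\in T}$. By Lemma 1, the conditional mean of $J(S)I(T|S)\rho_{S\cup\bar T}$ is $O_T\,\mathbb E[M_{S\cup\bar T}\mid X]$. Using $\mathbb E[\epsilon\mid X,D]=0$ and (4), we obtain
$$\Big|\mathbb E\Big[N_S+\sum_{T\in\mathcal T(S)}\chi_2(T)O_TM_{S\cup\bar T}\,\Big|\,X\Big]-Z\,\mathbb E[J(S)\mid X]\Big|\le c^{|S|}dB\tau_2. \tag{8}$$
The nuisance variables $b_{jT}$ have cancelled, whatever their values.

**First inequality.** For $v\in[-1,1]^d$, let $\lambda^v$ be the feasible point with $\lambda_{iU}=v_ia_U$ and $\lambda_{iUT}=v_i\,a_U\otimes a_T$. Lemma 1 with $S=\emptyset$ and $V=1$ gives
$$\sum_U\chi_1(U)\,O_U\,\mathbb E[J(S(i,U))\mid X]=1-\mathbb E[e_{i,\emptyset}(\chi_1)\mid X],$$
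which is within $\tau_1$ of one. Multiply the difference in (8) by $v_iX_i\chi_1(U)O_U$, sum over $(i,U)$ and use (7). This yields
$$\big|\mathbb E[\mathcal L(\theta,\lambda^v)]-v^\top\mathbb E[XZ]\big|\le d\,(2dB\tau_1+W_1dB\tau_2).$$
Maximizing over $v$ proves the first inequality.

**Second inequality.** At $\theta^\star$, we have $Z=0$ and $\langle b_{jT},\phi_T\rangle=\beta_j^\star O_T$. By (6) and Lemma 1 with $V=1$,
$$\mathbb E[M_S\mid X]=\sum_{j\notin S}\beta_j^\star X_j\,\mathbb E[J(S)e_{j,S}(\chi_3)\mid X].$$
Hence $|\mathbb E[M_S\mid X]|\le c^{|S|}dB\tau_3$ for every $S$. Then (7) and (8) give
$$|\mathbb E[N_S\mid X]|\le c^{|S|}dB(\tau_2+dW_2\tau_3).$$
In (3), the coefficients of $N_S$ and $M_{S\cup\bar T}$ are functions of $X$, bounded by $A^{|U|}$ and $A^{|U|+|T|}$ respectively. Summing with (7) proves the second inequality. ∎

### S1.3 Proof of Lemma 3

We first record a standard percolation bound.

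**Lemma S1.** *In a graph of degree at most $k+1$, suppose that each vertex is open with conditional probability at most $q<1/k$, given the states of the others. Then the open component of a given vertex has more than $m$ vertices with probability at most $Ke^{-\kappa m}$, where $K,\kappa>0$ depend only on $k$ and $q$.*

*Proof.* Explore the component one vertex at a time. Once $m$ open vertices have been found, at most $km+2$ vertices have entered the queue in total. If the component is larger than $m$, then $m+1$ of the first $km+2$ examinations find an open vertex. The number of such examinations is dominated by a binomial variable with parameters $km+2$ and $q$. Hoeffding's inequality concludes. ∎

**Case (c).** Take $\chi(r)=\mathbf 1\{r\le m\}$. Then $J(S)e_{j,S}(\chi)$ indicates that $S$ is observed and that the missing component of $j$ has more than $m$ vertices. Apply Lemma S1 conditionally on $X$.

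**Case (a).** In model (I), fix $X$ and set
$$u_j=1-cp_j(X_{\bar j}),\qquad\pi_T=\prod_{l\in T}u_l\prod_{l\in\partial T\setminus S}(1-u_l).$$
By conditional independence, $\tau(\chi)$ is at most the supremum, over $X$, $S$ and $j\notin S$, of
$$\Big|u_j-\sum_{T\in\mathcal T(S),\,T\ni j}\chi(T)\,\pi_T\Big|. \tag{9}$$
For $c=1/p_+$, we have $0\le u_l\le1-1/\Gamma<1/k$. Open each vertex $l\notin S$ independently with probability $u_l$. With $\chi(r)=\mathbf 1\{r\le m\}$, the quantity (9) is the probability that the open component of $j$ has more than $m$ vertices. Lemma S1 applies.

**Case (b).** Now $k\ge2$ and $|u_l|\le\gamma<1/k$. The key step is an inclusion between discs.

**Lemma S2.** *For $0<r<1$, let $z_r=(1-r^2)^{1/2}(1-r^2/k^2)^{-k/2}$. If $w_1,\dots,w_k\in\mathbb C$ satisfy $|w_l-1|\le r/k$, then $|z_rw_1\cdots w_k-1|\le r$.*

*Proof.* Write $w=\sqrt{1-r^2}\,e^{a+\mathrm ib}$ with $|b|<\pi/2$. Expanding $|w-1|^2$ shows that $|w-1|\le r$ if and only if
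$$\cos b\ge\sqrt{1-r^2}\,\cosh a.$$
Let $\mathcal K_r$ be the set of such pairs $(a,b)$. It is convex, since the cosine is concave on this range and $\cosh$ is convex. For $|b|<\pi/2$, the condition is equivalent to
$$\psi(a,b):=\tanh^2a+\frac{\sin^2b}{\cosh^2a}\le r^2.$$
We have $\psi(ka,kb)\le k^2\psi(a,b)$, because $|\tanh ka|\le k|\tanh a|$, $|\sin kb|\le k|\sin b|$ and $\cosh ka\ge\cosh a$. On $\mathcal K_{r/k}$ we also have $|b|\le\arcsin(r/k)<\pi/(2k)$. Therefore $k\,\mathcal K_{r/k}\subseteq\mathcal K_r$.

Now write $w_l=\sqrt{1-r^2/k^2}\,e^{a_l+\mathrm ib_l}$ with $(a_l,b_l)\in\mathcal K_{r/k}$. By convexity, $\sum_l(a_l,b_l)\in k\,\mathcal K_{r/k}\subseteq\mathcal K_r$, which is the claim. ∎

*A bounded generating function.* Root at $j$ the tree of $G\setminus S$ that contains $j$, and define polynomials by
$$F_v(z)=1+u_v\Big(z\prod_{l\text{ child of }v}F_l(z)-1\Big).$$
By induction from the leaves,
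$$F_j(1)=1,\qquad F_j(z)=1-u_j+\sum_{T\in\mathcal T(S),\,T\ni j}z^{|T|}\pi_T.$$

We claim that for each $z\in[0,1]$ there is $\eta\in(0,1/k]$ such that
$$\max_{|w_l-1|\le\eta}\gamma\,|zw_1\cdots w_k-1|<\eta. \tag{10}$$

- For $z=0$, take $\eta=1/k$.
- For $z=1$, the left side is at most $\gamma((1+\eta)^k-1)$. A small $\eta$ works because $k\gamma<1$.
- Any $z\in(0,1)$ equals $z_r$ for some $r$, since $z_r$ is continuous and tends to $1$ and $0$ at the ends of $(0,1)$. Lemma S2 gives (10) with $\eta=r/k$.

Inequality (10) is strict, so it persists, with the same $\eta$, in a complex neighbourhood of $z$. There, induction gives $|F_v-1|\le\eta$ for every $v\ne j$. Indeed, such a vertex has at most $k$ children, and absent children count as factors equal to one.

By compactness, there is a neighbourhood $\Omega\subseteq\{|z|\le2\}$ of $[0,1]$, depending only on $k$ and $\gamma$, on which
$$|F_j|\le2+2(1+1/k)^{k+1}\le10.$$

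*The cutoff.* For $\xi\in(0,1)$, let
$$\varphi(w)=\frac{\log(1-\xi w)}{\log(1-\xi)},\qquad r_0=\frac{1+\xi}{2\xi}>1.$$
For $|w|\le r_0$, we have $(1-\xi)/2\le|1-\xi w|\le2$ and $|\arg(1-\xi w)|<\pi/2$. Thus $\varphi(w)$ lies within $2/|\log(1-\xi)|$ of $[0,1]$. Fix $\xi$ close enough to one that $\varphi$ maps this disc into $\Omega$.

Let $\chi(r)$ be the sum of the Taylor coefficients of $\varphi^r$ of degree at most $m$. The coefficients of $\varphi$ are nonnegative, $\varphi(0)=0$ and $\varphi(1)=1$. Hence $\chi$ is a cutoff of length $m$.

The Taylor polynomial of degree $m$ of $F_j\circ\varphi$, evaluated at $1$, equals $1-u_j+\sum_T\chi(T)\pi_T$. Since $F_j(\varphi(1))=1$, Cauchy's estimates bound (9) by $10\,r_0^{-m}/(r_0-1)$. ∎

## S2 Proofs of the convergence results

### S2.1 Proof of Theorem 4

**Size of the gradients.** Call *residual* any of $\ell_S$, $\rho_S$ and $\rho_{S\cup\bar T}+\sum_{j\in T}\beta_jX_j$. A residual equals $y$ minus a linear function of $\theta$. Its gradient has norm at most $c$ in the block $\beta_j$, and at most $c^{|\bar T|}$ in the block $b_{jT}$. Denoting these bounds by $z_\iota$, we have
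$$\sum_{\iota\text{ primal}}r_\iota z_\iota\le dBW_3.$$
In particular, every residual is at most $|y|+dBW_3$ in absolute value.

The gradient of $\mathcal L$ in a dual block is a combination of residuals. The norms of its coefficients sum to at most $\omega_\iota$, where $\omega_{iU}=c^{|S|}(1+dW_2)$ and $\omega_{iUT}=c^{|S|+|\bar T|}$. By (7),
$$Q:=\sum_{\iota\text{ dual}}r_\iota\omega_\iota\le3d^2W_1W_2.$$

At every feasible point, the block gradients therefore have $L^2$ norm at most $G_\iota$, where $G_\iota=Qz_\iota$ for primal blocks and $G_\iota=\omega_\iota(\sigma+dB+dBW_3)$ for dual blocks. Hence
$$\sum_\iota r_\iota G_\iota\le Q(\sigma+dB+2dBW_3)\le9d^3(\sigma+B)W_1W_2W_3. \tag{11}$$

**One block.** Drop the index $\iota$. The steps $r/\sqrt{V_t}$ are nonincreasing, and the ball has diameter $2r$. Telescoping the usual inequality for projected gradient steps gives, for every $x$ in the ball,
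$$\sum_{t\le n}\langle g_t,x_{t-1}-x\rangle\le2r\sqrt{V_n}+\frac r2\sum_{t\le n}\frac{\|g_t\|^2}{\sqrt{V_t}}\le3r\sqrt{V_n}.$$
Let $\bar g_t$ be the conditional mean of $g_t$ given the previous rows. Uniformly in $x$,
$$\sum_t\langle\bar g_t,x_{t-1}-x\rangle\le Y:=3r\sqrt{V_n}+\Big|\sum_t\langle\bar g_t-g_t,x_{t-1}\rangle\Big|+r\Big\|\sum_t(\bar g_t-g_t)\Big\|.$$
By orthogonality of martingale increments, $\|Y\|_{L^2}\le5rG\sqrt n$.

**Conclusion.** Let $L=\mathbb E[\mathcal L]$, which is affine in each argument, and let $\bar\theta_n$ be the averaged primal iterate. For any $\lambda$, taking $x=(\theta^\star,\lambda)$ gives
$$nL(\bar\theta_n,\lambda)-\sum_tL(\theta^\star,\lambda_{t-1})=\sum_t\langle\bar g_t,x_{t-1}-x\rangle\le\sum_\iota Y_\iota.$$
Thus $\Phi(\bar\theta_n)\le\Phi(\theta^\star)+n^{-1}\sum_\iota Y_\iota$. Lemma 2 and (11) now yield
$$\mathbb E\big[\|\nabla R(\bar\beta_n)\|_1^2\big]\le\mathcal E_n^2.$$
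Finally, $R(\beta)-R(\beta^\star)=\frac12(\beta-\beta^\star)^\top\nabla R(\beta)$. This is at most $B\|\nabla R(\beta)\|_1$, and at most $\|\nabla R(\beta)\|_1^2/(2\mu)$ when $H\succcurlyeq\mu\,\mathrm{Id}$. ∎

### S2.2 Proof of Theorem 5

In a graph of degree at most $\Delta$, a vertex lies in at most $(e\Delta)^r$ connected sets of size $r$ [25]. Also $|\bar T|\le(\Delta+1)|T|$ and $|I(T|S)|\le c^{|\bar T|}$. After enlarging the constant $K\ge1$ of Lemma 3, we thus have $W(m)\le Ke^{\kappa'm}$ for some $\kappa'>0$ independent of $d$.

Fix an integer $P\ge1+2\kappa'/\kappa$, and use the cutoffs of Lemma 3 with lengths $m$, $Pm$ and $P^2m$. The bracket in $\mathcal E_n$ is then at most
$$K^3\big(3e^{-\kappa m}+e^{3P^2\kappa'm}n^{-1/2}\big).$$
Choosing $m=\lceil\log n/(2\kappa+6P^2\kappa')\rceil$ gives both bounds, with $\alpha=\kappa/(2\kappa+6P^2\kappa')$.

In case (c), at most one set $T\ni j$ has $I(T|S)\ne0$. If $A\le1/(2e\Delta)$, it follows that $W(m)\le3$ for all $m$. Taking the three lengths equal to $\lceil\log n/(2\kappa)\rceil$ gives $\alpha=1/2$.

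All sets involved have size $O(\log n)$, so (2) and (3) contain polynomially many terms. Each block iterate is a linear combination of at most $n$ observed tensor features. Their inner products are products of kernel values, which proves the claim on running time. ∎

### S2.3 Proof of Corollary 6

Split the rows into $N=8(d^2+2)$ batches. For each graph $G'$ of degree at most $2\Delta$, run Algorithm 1 on every batch with one-hot features. Let $\hat\beta(G')$ be the coordinatewise median of the outputs.

If $G'\supseteq G$, the model holds for $G'$. By Theorem 5 and Markov's inequality, batches of polynomial size then give outputs within $\varepsilon/3$ of $\beta^\star$ with probability at least $3/4$ each. By Hoeffding's inequality and a union bound, with probability at least $1-2^{d^2}e^{-N/8}\ge3/4$,
$$\|\hat\beta(G')-\beta^\star\|_\infty\le\varepsilon/3\qquad\text{for all such }G'\supseteq G.$$

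With $G_1$ and $G_2$ ranging over graphs of degree at most $\Delta$, choose $G_1$ to minimize
$$\max_{G_2}\|\hat\beta(G_1\cup G_2)-\hat\beta(G_1)\|_\infty,$$
and return $\hat\beta(G_1)$. On the above event, the minimum is at most $2\varepsilon/3$, as the choice $G_1=G$ shows. Taking $G_2=G$ then gives $\|\hat\beta(G_1)-\beta^\star\|_\infty\le\varepsilon$. ∎

## S3 Proof of Theorem 7

Here $k\ge2$, $k\gamma>1$ and $kp_+^k<1$. We construct two laws for $X$ under which a fixed sum of covariates takes opposite constant values, while the incomplete rows are almost identically distributed. The norm $\|\cdot\|$ of a signed measure is its $\ell_1$ norm.

### S3.1 Polynomials of high order and constant bias

A *skeleton* is a finite rooted tree $V$ in which every vertex has at most $k$ children. Let $\nu$ be the law of independent signs $(s_v)_{v\in V}$ with mean $\gamma$.

The *bias* of a nonzero function $f:\{\pm1\}^V\to\mathbb R$ is $\nu(f)/\nu(|f|)$. We say that $f$ has *order $w$* if the support of every monomial in its multilinear expansion contains a connected set of $w$ vertices that includes the root. We write $f^\pm$ for the positive and negative parts of $f$.

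**Lemma S3.** *There are $x_0>0$ and an integer $b$, depending only on $k$ and $\gamma$, such that for every $t\ge0$, some skeleton with at most $\Delta^{(b+1)t}$ vertices carries a function of order $2^t$ and bias in $[x_0,\gamma]$.*

*Proof.* Let $f$ have order $w$ and bias $x>0$. Attach copies of its skeleton below a new root $o$, and let $f_l$ be the function on the $l$-th copy. We use two operations.

*Squaring.* The function $s_of_1f_2$ has order $2w$ and bias $\gamma x^2$.

*Amplification.* The function $s_o\big(\prod_{l\le k}f_l^+-\prod_{l\le k}f_l^-\big)$ has order $w$, because
$$\prod_lf_l^+-\prod_lf_l^-=\sum_lf_l\prod_{l'<l}f_{l'}^+\prod_{l'>l}f_{l'}^-.$$
The two products on the left have disjoint supports. The bias is therefore
$$\gamma\,\frac{(1+x)^k-(1-x)^k}{(1+x)^k+(1-x)^k}=h(x),$$
with $h$ as in (5).

The map $h$ is increasing, and $h'(0)=k\gamma>1$. Choose $x_0\in(0,\gamma]$ and $\eta>0$ such that $h(x)\ge(1+\eta)x$ on $[0,x_0]$. Choose $b$ such that $(1+\eta)^b\gamma x_0^2\ge x_0$.

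One squaring followed by $b$ amplifications doubles the order and keeps the bias in $[x_0,\gamma]$. It multiplies the number of vertices by at most $\Delta^{b+1}$. Start from a single vertex with $f=s_o$, which has order $1$ and bias $\gamma$, and repeat $t$ times. ∎

Fix such a function $f$, and set
$$w=2^t,\qquad\varrho=\frac{\nu(f^-)}{\nu(f^+)},\qquad\text{so that}\quad0<\varrho\le\varrho_0:=\frac{1-x_0}{1+x_0}<1.$$

### S3.2 One tree

Add leaves to $V$ so that every vertex of $V$ has exactly $k$ children. The resulting tree has at most $\Delta|V|$ vertices and degree at most $\Delta$. Each vertex carries a covariate in $\{\pm1\}$. For $v\in V$, set
$$s_v=\prod_{l\text{ child of }v}X_l,\qquad p_v=\begin{cases}p_-&\text{if }s_v=+1,\\p_+&\text{if }s_v=-1.\end{cases}$$
The added leaves are observed with probability $p_+$. This is a mechanism of type (I). Since $\nu(s_v=+1)=p_+/(p_-+p_+)$,
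$$\nu(s_v)\,p_v(s_v)\ \text{ does not depend on }s_v. \tag{12}$$

For $\zeta\in\{\pm1\}$ and each choice of sign $\pm$, generate the covariates as follows.

1. Give the root the value $\zeta$.
2. Draw $s$ from the law $f^\pm\nu/\nu(f^\pm)$.
3. Independently for each $v\in V$, draw the values of its children uniformly among those with product $s_v$.

Let $P_\zeta^\pm$ be the law of the resulting masked tree, and let $U_\zeta=P_\zeta^+-\varrho P_\zeta^-$.

**Lemma S4.** *We have $\|U_{+1}-U_{-1}\|\le Ke^{-\kappa w}$, where $K,\kappa>0$ depend only on $k$ and $p_+$.*

*Proof.* The value of the root affects no observation probability. So $U_{+1}$ and $U_{-1}$ agree on patterns in which the root is missing.

Call $v\in V$ *open* if all its children are observed. Let $\mathcal B$ be the event that the open component of the root has at least $w$ vertices. Given $X$, the vertices are open independently, each with probability at most $p_+^k<1/k$. By Lemma S1, the probability of $\mathcal B$ is exponentially small in $w$ under each $P_\zeta^\pm$.

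It remains to show that $U_\zeta$ vanishes on any outcome outside $\mathcal B$ in which the root is observed. Up to a constant factor, the mass of such an outcome is
$$\sum_sf(s)\prod_{v\in V}\nu(s_v)\;\mathbb P(D_v\mid s_v)\;\mathbb P(\text{values of the observed children of }v\mid s_v).$$
Expand $f$ into monomials. For each monomial, the sum factorizes over $v$.

The support of the monomial contains a connected set of $w$ vertices that includes the root. Outside $\mathcal B$, this set has a vertex that is not open. Let $v$ be one closest to the root. Then $v$ is observed, because it is either the root or a child of an open vertex. One of its children is missing, so the values of its observed children are uniform whatever $s_v$ is. The factor of $v$ is thus proportional to
$$\sum_{s_v}s_v\,\nu(s_v)\,p_v(s_v),$$
which is zero by (12). ∎

### S3.3 A forest with a hidden sum

Choose an integer $M\ge2$ with $\varrho_0^{(M-1)/2}\le1/4$. Put $N=Mw$ and $L=2N-w$. The forest consists of $L$ copies of the tree.

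For $0\le r\le w$, let $n_r$ be the negative binomial law with generating function $\big(\frac{1-\varrho}{1-\varrho z}\big)^r$. With the convention $n_r(-1)=0$, we have for $r\ge1$
$$n_r(l)-\varrho\,n_r(l-1)=(1-\varrho)\,n_{r-1}(l). \tag{13}$$
Markov's inequality at $z=\varrho^{-1/2}$ gives
$$\sum_{l>N-w}n_r(l)\le(1+\sqrt\varrho)^r\varrho^{(N-w)/2}\le2^{-w}. \tag{14}$$

Consider signed measures on finite multisets of masked trees, multiplied by convolution for the sum of multisets. This product is commutative, and $\|\cdot\|$ is submultiplicative. Define the sub-probability measures
$$Q_{\zeta,r}=\sum_{l=0}^{N-r}n_r(l)\,(P_\zeta^+)^{N-r-l}(P_\zeta^-)^l.$$
The measure $Q_{\zeta,r}$ describes $N-r$ trees whose roots all equal $\zeta$. By (13), for $1\le r\le w$,
$$U_\zeta\,Q_{\zeta,r}=(1-\varrho)\,Q_{\zeta,r-1}-n_r(N-r+1)\,(P_\zeta^-)^{N-r+1}. \tag{15}$$

For $1\le r,r'\le w$, apply (15) to both terms of $(U_{+1}-U_{-1})\,Q_{+1,r}\,Q_{-1,r'}$. With (14) and Lemma S4, this gives
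$$\|Q_{+1,r-1}Q_{-1,r'}-Q_{+1,r}Q_{-1,r'-1}\|\le\frac{Ke^{-\kappa w}+2^{1-w}}{1-\varrho_0}.$$
Summing over $r=1,\dots,w$ with $r'=w-r+1$, we obtain
$$\|Q_{+1,0}Q_{-1,w}-Q_{+1,w}Q_{-1,0}\|\le\frac{w\,(Ke^{-\kappa w}+2^{1-w})}{1-\varrho_0}. \tag{16}$$

Define a law $\Pi_\zeta$ for the covariates of the forest as follows.

1. Draw $l$ from $n_w$.
2. Generate $N$ independent trees with root $\zeta$, using $f^+$.
3. Generate $N-w$ independent trees with root $-\zeta$, using $f^-$ for $\min(l,N-w)$ of them and $f^+$ for the others.
4. Arrange the $L$ trees in uniformly random order.

Under $\Pi_\zeta$, the roots sum to exactly $\zeta w$. By (14), the law of the multiset of masked trees is within $2^{-w}$ of $Q_{\zeta,0}Q_{-\zeta,w}$. Given this multiset, the order is uniform under both laws.

It follows from (16) that, for large $w$, the laws of the masked forest under $\Pi_{+1}$ and $\Pi_{-1}$ are at total variation distance at most $e^{-\kappa_1w}$. Here $\kappa_1>0$ depends only on $\Delta$ and $p_\pm$.

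### S3.4 Conclusion

The forest has at most $2M\Delta\,(2\Delta^{b+1})^t$ vertices. Given $d$, take the largest $t$ for which this number is at most $d$. Complete the forest with isolated covariates equal to one, observed with probability $p_+$. Then $w\ge c_1d^{a_1}$ for some constant $c_1>0$, where $a_1=\log2/\log(2\Delta^{b+1})$.

Let $X\sim\frac12(\Pi_{+1}+\Pi_{-1})$, and let $\beta^\circ$ equal $1/L$ on the roots of the $L$ trees and zero elsewhere. If $\beta^\star=\pm\beta^\circ$, then $y=\pm\zeta w/L$ on the component $\Pi_\zeta$. The two hypotheses thus differ only by exchanging the two components given $y$.

Their laws for one incomplete row are therefore at total variation distance at most $e^{-\kappa_1w}$. Take $a=a_1/2$. For large $d$ and $n\le\exp(d^a)$, their laws for $n$ rows are at distance at most $1/2$.

Both hypotheses have the same matrix $H$. Writing $\|v\|_H^2=v^\top Hv$, the excess risk is $\frac12\|\hat\beta-\beta^\star\|_H^2$, and $\|\beta^\circ\|_H=w/L\ge1/(2M)$. The two events $\{\|\hat\beta\mp\beta^\circ\|_H<w/L\}$ are disjoint. Under one of the hypotheses, the corresponding event therefore fails with probability at least $1/4$. Under that hypothesis,
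$$\mathbb E[R(\hat\beta)-R(\beta^\star)]\ge\frac18\Big(\frac wL\Big)^2\ge\frac1{32M^2}=:c_0.\qquad∎$$
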